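\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Distributed Spectral Profiling with Arbitrarily Slow Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ users can compute the leading eigenvectors of its similarity matrix by running Oja's iteration and estimating the normalising matrix by gossip. Tomozei and Massouli\'e proved this when the gossip becomes infinitely faster than the iteration. We ask how slow the gossip can be. The answer depends on which matrix is gossiped:
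\begin{enumerate}[i)]
\item If users gossip the Gram matrix of their coordinates, no minimum speed is needed. The resulting algorithm requires no knowledge of the size, mixing time or eigengap of the network. It converges from almost every initial state as soon as the number of gossip rounds grows faster than the logarithm of the number of updates. With vanishing added noise, infinitely many gossip rounds are necessary and sufficient. Under Poisson clocks of arbitrary rates it converges exponentially fast, even if users only communicate in pairs.
\item For the original choice of matrix, fast gossip is necessary. On a network with constant spectral gaps, the desired solution is unstable unless the gossip gain is $\Omega(N)$ times the update gain. This order is tight.
\end{enumerate}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Spectral profiling represents each user by her entries in the $L$ leading eigenvectors of a similarity matrix $A$. Multiplying by $A$ only requires exchanges between neighbours. Keeping $L$ vectors normalised and independent requires a sum over all users, and in a distributed system this sum must be estimated by gossip.

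In the method of Tomozei and Massouli\'e~\cite{tm}, user $u$ holds a row vector $X_u\in\mathbb R^L$ and an $L\times L$ matrix $\Phi_u$. After rescaling, and omitting a noise term and a stabilising denominator, their recursion is
\begin{equation}
\label{eq:tm}
\begin{aligned}
X_u(t+1)&=X_u(t)+a(t)\,[(AX)_u-X_u\Phi_u](t),\\
\Phi_u(t+1)&=\Phi_u(t)+b(t)\sum_{v\sim u}[\Phi_v-\Phi_u](t)+f_u(t+1)-f_u(t),
\end{aligned}
\end{equation}
with $f_u=X_u'(AX)_u$. If gossip were instantaneous, $\Phi_u$ would be the mean of the $f_v$, and \eqref{eq:tm} would be Oja's iteration~\cite{oja}. Their convergence theorem assumes synchronous rounds and
$$
\frac{a(t)}{b(t)}\exp\Big(K\sum_{s\le t}a(s)\Big)\to0,\qquad K>0.
$$
They explain this condition by the risk that the two dynamics destabilise each other. An asynchronous version is only simulated, with links gossiping fifty times as often as users update.

Can the two dynamics really destabilise each other, and if so, is this inherent in normalising by gossip? The question matters because a user cannot tell whether gossip is fast enough. That depends on bottlenecks which may be far away from her.

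We show that the instability exists, and that it is removed by taking
$$
f_u=X_u'X_u .
$$
With this choice, updates and gossip exchanges decrease the same function. The estimates $\Phi_u$ then need not be accurate along the way, and the two time scales can even be reversed.

We work on a connected graph with $N$ users. The matrix $A$ is symmetric, and $A_{uv}=0$ whenever $u\ne v$ are not neighbours. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, and $1\le L<N$. For the convergence results we make the following
\begin{assumption}
\label{ass:gap}
The matrix $A$ is invertible, and $\delta:=\lambda_L-\max(\lambda_{L+1},0)>0$.
\end{assumption}
Any matrix with $\lambda_L>\lambda_{L+1}$ satisfies it after the diagonal shift used in~\cite{tm}.

In Section~\ref{sec:slow} we prove global convergence of the modified algorithm, bound its rate, and extend it to pairwise communication. In Section~\ref{sec:fast} we determine the worst-case gossip speed needed for the stability of \eqref{eq:tm}. Section~\ref{sec:concl} lists what remains open.

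\section{Related Work}

Kempe and McSherry~\cite{km} distribute orthogonal iteration. Each multiplication by $A$ is followed by a gossip phase whose length is governed by the mixing time. Gossip PCA~\cite{kmo} also uses averaging as a subroutine, and Yang et al.~\cite{yang} rely on fast consensus estimators to compute the Fiedler vector. Jelasity et al.~\cite{jce} normalise an asynchronous power iteration by gossip, and evaluate it by simulation. To our knowledge, no earlier method that normalises by gossip has been proved to converge globally at every gossip speed.

For pairwise asynchronous communication, the closest result is that of Mallmann-Trenn, Musco and Musco~\cite{mmm}. They run an unnormalised iteration and orthonormalise once at the end. The step size and the lengths of the two phases are set from $N$, the eigengap, the mixing rate and the accuracy $\varepsilon$, and the time bound grows as $\varepsilon^{-3}$. Our algorithm uses none of these quantities, and its running time grows as $\log(1/\varepsilon)$. On the other hand, their bound is non-asymptotic, and our pairwise version stores one extra vector per link.

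Much recent work concerns a different model, in which $A$ is a sum of local matrices and each node stores a whole copy of $X$. Examples are DeEPCA~\cite{deepca}, FAST-PCA~\cite{fastpca}, the accelerated method of Agui\'e et al.~\cite{aem} and PLADOS~\cite{plados}. Their guarantees tie either the step size or the number of gossip rounds per step to the spectral gap of the network. Time scale separation is also required in~\cite{cmn}, which tracks an aggregate in a general nonconvex problem.

Our proofs use several known ideas. A convex penalty, evaluated at local estimates of a conserved sum, decreases under averaging. This device was used for convex problems by Li and Marden~\cite{lm} and in CoLA~\cite{cola}. The landscape of $\|XX'-A\|^2$ is classical, in the line of~\cite{bh}, and coordinate descent on it is studied in~\cite{llw}. Avoidance of saddle points is known for cyclic and for uniformly random coordinate updates~\cite{lee,cll}, and for gradient descent with varying steps~\cite{mb}. Our saddles need not be isolated and our schedules are irregular, so we argue directly. We compare two trajectories, in the spirit of~\cite{jin}, and our treatment of noise is in the spirit of~\cite{pem}.

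\section{Profiling without Separation of Time Scales}
\label{sec:slow}

Table~\ref{tab:not} collects our notation. Assumption~\ref{ass:gap} is in force throughout this section.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{.68\textwidth}}
$X'$, $X_u$ & Transpose and $u$-th row of $X$\\
$\|\cdot\|$, $\DP{\cdot}{\cdot}$ & Euclidean (Frobenius) norm and inner product\\
$V$, $D$ & Orthonormal $N\times L$ matrix of leading eigenvectors, and $\mathrm{diag}(\lambda_1,\dots,\lambda_L)$\\
$\Lambda$, $\sigma$ & Laplacian of the graph, and its smallest positive eigenvalue\\
$\Delta_u$ & $\sum_v|A_{uv}|$\\
$c$, $C$ & Positive constants that do not depend on time
\end{tabular}
\caption{Notation}
\label{tab:not}
\end{table}

\subsection{The Algorithm}

The matrices $\Phi_u$ are now symmetric and satisfy $\sum_u\Phi_u=X'X$. Set $Z_u=\Phi_u-X_u'X_u$, so that $\sum_uZ_u=0$. The \emph{state} $y=(X,Z)$ ranges over a Euclidean space $\mathcal Y$. User $u$ can compute
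$$
r_u=(AX)_u-X_u\Phi_u,\qquad
Y_u=\Delta_u+4\|X_u\|^2+(1+\|\Phi_u\|^2)^{1/2}+(1+\|r_u\|^2)^{1/3}.
$$
A \emph{step} with gain $\theta\in(0,1]$ is one of the following two operations.

\begin{description}
\item[Update($S$), for a set $S$ of users.] Each $u\in S$ adds $\theta r_u/Y_u$ to $X_u$. She then adds the resulting change in $X_u'X_u$ to $\Phi_u$.
\item[Gossip($M$), for a set $M$ of links.] The family $\Phi=(\Phi_u)_u$ is replaced by $(I-\theta\Lambda_M)\Phi$. Here $\Lambda_M$ is the Laplacian of $M$ with weight $1/(3\max\{\deg_Mu,\deg_Mv\})$ on link $uv$. In particular $0\preceq\Lambda_M\preceq\frac23I$.
\end{description}

One may always take $\theta=1$. Gossip on a single link then moves each of the two matrices a third of the way towards the other. The target set is
$$
\mathcal T=\big\{X=\sqrt N\,VD^{1/2}O,\quad \Phi_u=O'DO\text{ for all }u\ :\ O\text{ orthogonal}\big\}.
$$
On $\mathcal T$, each user knows $\lambda_1,\dots,\lambda_L$, and $X_u\Phi_u^{-1/2}=\sqrt N\,V_uO$. This is her scaled spectral profile, up to an orthogonal map common to all users. She obtains it without knowing $N$.

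\subsection{Scheduling Assumptions}

A \emph{schedule} is a fixed sequence of steps. Step $k$ has gain $\theta_k$ and maps $y_k$ to $y_{k+1}$. A \emph{sweep} is an interval $J$ of steps in which every user updates, and in which the links that gossip connect all users. Its weight is
$$
w(J)=\Big(\sum_{k\in J}1/\theta_k\Big)^{-1}.
$$
Given disjoint sweeps $J_1<J_2<\cdots$, let $n(k)$ be the total weight of those completed before step $k$. Our condition is that the sweeps can be chosen so that
\begin{equation}
\label{eq:cond}
n(k)/\log k\to\infty.
\end{equation}
Nothing is assumed about the steps between sweeps.

For instance, let round $t$ consist of an update by all users with gain $a(t)$, followed by gossip on all links with gain $b(t)$. Then \eqref{eq:cond} holds if $\sum_{s\le t}\min\{a(s),b(s)\}/\log t\to\infty$. This allows $a(t)=1$ together with the choice $b(t)=t^{-2/3}$ of~\cite{tm}, so that $a/b\to\infty$. With unit gains, it allows gossip in only $\lfloor\log^2t\rfloor$ of the first $t$ rounds.

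\subsection{Recovery of the Eigenspace}

\begin{theorem}
\label{thm:main}
Fix a schedule satisfying \eqref{eq:cond}. For Lebesgue-almost every $y_0\in\mathcal Y$, the state converges to a point $y^*\in\mathcal T$. Moreover $\|y_k-y^*\|\le Ce^{-cn(k)}$, with constants that may depend on the trajectory.
\end{theorem}

An initial state with a density is easy to generate locally. Each user draws a Gaussian $X_u$ and sets $\Phi_u=X_u'X_u$. Each link then transfers a Gaussian symmetric matrix from one end to the other. Similar local operations add a Gaussian vector to the state at any later time, and such noise removes the growth condition.

\begin{theorem}
\label{thm:noise}
Fix a schedule containing infinitely many disjoint sweeps with weights bounded away from zero, at arbitrary times. Just before the $n$-th of them, add $n^{-2}\xi_n$ to the state, where the $\xi_n$ are i.i.d.\ centred nondegenerate Gaussian vectors in $\mathcal Y$. Then, from every initial state, $\dist(y_k,\mathcal T)\to0$ almost surely.
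\end{theorem}

\begin{remark}
Consider synchronous rounds with unit gains, where only some rounds include gossip and noise is added before those. By Theorem~\ref{thm:noise}, infinitely many such rounds suffice, however sparse they are. Finitely many do not. After the last one $Z$ is frozen, and its law has a density by Lemma~\ref{lem:descent}(c) below. It therefore almost surely misses the values taken by $Z$ on $\mathcal T$, which form a compact set of dimension at most $L(L-1)/2<(N-1)L(L+1)/2$.
\end{remark}

Theorem~\ref{thm:main} rests on four lemmas. They are proved in the appendix, as is Theorem~\ref{thm:noise}. Put $\tilde\Phi_u=\Phi_u-X'X/N$ and define the \emph{energy}
\begin{equation}
\label{eq:E}
E(y)=-\tfrac12\Tr(X'AX)+\tfrac14\sum_u\|\Phi_u\|^2=F(X)+\tfrac14\|\tilde\Phi\|^2,
\end{equation}
where
$$
F(X)=-\tfrac12\Tr(X'AX)+\tfrac1{4N}\|X'X\|^2 .
$$
The sublevel sets of $E$ are compact. In the coordinates $(X,Z)$ we have
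\begin{equation}
\label{eq:grad}
\nabla_XE=-r,\qquad \nabla_ZE=\tfrac12\tilde\Phi,\qquad (\nabla F)_u=-r_u-X_u\tilde\Phi_u .
\end{equation}
Thus an update is an exact partial gradient step, however poor the estimate $\Phi_u$ may be.

\begin{lemma}
\label{lem:descent}
\begin{enumerate}[(a)]
\item Every step has the form $y^+=y-\theta G(y)\nabla E(y)$, where $G$ belongs to a finite family of analytic functions with positive semidefinite values, and
\begin{equation}
\label{eq:descent}
E(y^+)\le E(y)-\tfrac\theta2\DP{\nabla E(y)}{G(y)\nabla E(y)}.
\end{equation}
\item A sweep $J$ started at $y$ lowers the energy by at least $c\,w(J)\|\nabla E(y)\|^2$. The constant is uniform over all sweeps and all $y$ in a given sublevel set.
\item Every finite composition of steps is analytic, and its Jacobian is invertible almost everywhere.
\end{enumerate}
\end{lemma}

The auxiliary variables create no spurious minima:

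\begin{lemma}
\label{lem:land}
\begin{enumerate}[(a)]
\item The set of minimisers of $E$ is $\mathcal T$. At every other critical point, the Hessian has a negative eigenvalue.
\item There is a finite set $\mathcal C\subset\mathbb R$ such that $\dist(E(y),\mathcal C)\le C\|\nabla E(y)\|^2$ on every compact set.
\item As $X$ approaches the minimisers of $F$, $\|\nabla F(X)\|^2\ge(2\delta-o(1))(F(X)-\min F)$.
\end{enumerate}
\end{lemma}

These two lemmas give convergence of every trajectory.

\begin{lemma}
\label{lem:conv}
Under \eqref{eq:cond}, every trajectory converges to a critical point $y^*$ of $E$, and $\|y_k-y^*\|\le Ce^{-cn(k)}$.
\end{lemma}

By \eqref{eq:cond}, this is faster than any power of $k$. That speed lets us perturb a trajectory which is heading for a saddle.

\begin{lemma}
\label{lem:escape}
Suppose that $y^*\notin\mathcal T$ in Lemma~\ref{lem:conv}. Then there are a time $k_0$ and a nonempty open cone $\Gamma\subset\mathcal Y$ with the following property. For all sufficiently small $d\in\Gamma$, the trajectory started from $y_{k_0}+d$ at time $k_0$ reaches an energy below $E(y^*)$.
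\end{lemma}

A density argument now proves Theorem~\ref{thm:main}. All critical values lie in $\mathcal C$. Fix $E^*\in\mathcal C$ with $E^*>\min E$, and let $\mathcal B$ be the Borel set of initial states whose energy tends to $E^*$. By Lemma~\ref{lem:descent}(c), at almost every $y_0\in\mathcal B$ all the maps $y_0\mapsto y_k$ are local diffeomorphisms. The energy never increases, so by Lemma~\ref{lem:escape} the complement of $\mathcal B$ contains a diffeomorphic image of a truncated open cone with vertex $y_0$. Hence $y_0$ is not a density point of $\mathcal B$, and $\mathcal B$ is null by Lebesgue's density theorem. Since $\mathcal C$ is finite, Lemma~\ref{lem:conv} completes the proof. \hfill$\Box$

\subsection{Performance under Poisson Clocks}

Let each user update at rate $1$ and each link gossip at rate $\mu$, independently and with unit gains. Let the initial state have a density and be independent of the clocks. The quantities $Y=\max_uY_u$ and $R=\max_u\|X_u\|^2$ are constant on $\mathcal T$, and below they denote these constant values.

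\begin{prop}
\label{prop:rate}
For every $\mu>0$, almost surely the state $y(t)$ converges to a point of $\mathcal T$, and
$$
\limsup_{t\to\infty}\frac1t\log\big(E(y(t))-\min E\big)\le-\rho,\qquad
\rho=\delta\min\Big\{\frac1{2Y},\frac{\mu\sigma}{15R}\Big\}.
$$
\end{prop}

\begin{proof}
The steps are i.i.d., and a block of $2N$ steps is a sweep with positive probability. Hence $n(k)$ grows linearly almost surely. Convergence follows from Theorem~\ref{thm:main} and Fubini's theorem.

Let $\mathcal L$ be the generator of the process. By \eqref{eq:descent}, as $y\to\mathcal T$,
$$
-\mathcal LE\ge\sum_u\frac{\|r_u\|^2}{2Y_u}+\frac\mu{12}\DP{\tilde\Phi}{\Lambda\tilde\Phi}
\ge\frac{1-o(1)}{2Y}\|r\|^2+\frac{\mu\sigma}{12}\|\tilde\Phi\|^2 .
$$
By \eqref{eq:grad}, $\|\nabla F\|^2\le2\|r\|^2+(2R+o(1))\|\tilde\Phi\|^2$. Also $R\ge\Tr D\ge\delta$. Lemma~\ref{lem:land}(c) and \eqref{eq:E} then give
$$
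E-\min E\le\frac{1+o(1)}{\delta}\Big(\|r\|^2+\frac{5R}4\|\tilde\Phi\|^2\Big).
$$
So for any $\rho'<\rho$ we have $\mathcal LE\le-\rho'(E-\min E)$ on a set $\{E\le\min E+\eta\}$ with $\eta>0$. The process enters this set in finite time and never leaves it. From then on $e^{\rho't}(E-\min E)$ is a nonnegative supermartingale, and is therefore almost surely bounded.
\end{proof}

Since $Y\ge4R$, the bound already takes its value for $\mu=\infty$ when $\mu\sigma\ge2$. On an expander, this amounts to a constant number of exchanges per update. If moreover $\delta$ and $Y$ are of the same order, which requires delocalised eigenvectors, the rate does not deteriorate with $N$.

\subsection{Application: Extension to Pairwise Communication}

So far an update reads the current vectors of all neighbours. We now make updates entirely local. For each link with $A_{uv}\ne0$, let $s_{uv}$ be the sign of $A_{uv}$. User $u$ stores a row vector $W_{uv}$, and user $v$ stores $W_{vu}=s_{uv}W_{uv}$. One such vector per link is added to the state. Updates now use
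$$
r_u=A_{uu}X_u+\sum_{v\sim u}|A_{uv}|(W_{uv}-X_u)-X_u\Phi_u .
$$
When link $uv$ gossips, it also adds $\frac\theta2\omega_{uv}$ to $W_{uv}$, where $\omega_{uv}=X_u+s_{uv}X_v-W_{uv}$. A sweep must now use every link, and $\mathcal T$ includes the condition $\omega=0$.

\begin{prop}
Theorems~\ref{thm:main} and~\ref{thm:noise} hold for this algorithm. In particular, suppose that links are drawn i.i.d.\ with arbitrary positive probabilities, and that the two ends of the drawn link gossip and then update, with unit gains. From an independent initial state with a density, convergence to $\mathcal T$ is almost surely exponential.
\end{prop}

\begin{proof}
Add $\frac12\sum_{\text{links}}|A_{uv}|\,\|\omega_{uv}\|^2$ to the energy. Then $\nabla_XE=-r$ still holds. The products $X_uX_v'$ cancel, so the quadratic form $-\frac12\Tr(X'AX)$ is replaced by
$$
\tfrac12\sum_u\Big(\sum_{v\sim u}|A_{uv}|-A_{uu}\Big)\|X_u\|^2 ,
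$$
plus terms that are affine in $X$. Each bracket has absolute value at most $\Delta_u$, so the proof of \eqref{eq:descent} for updates applies unchanged.

On the coordinate $W_{uv}$, gossip has $G=1/(2|A_{uv}|)$. It lowers the new term by at least $\frac\theta4|A_{uv}|\,\|\omega_{uv}\|^2$, which gives \eqref{eq:descent}. A sweep acts on every $W_{uv}$, and the derivative of each step at the origin is block triangular with invertible diagonal blocks. Hence Lemma~\ref{lem:descent} holds.

In the coordinates $(X,\tilde\Phi,\omega)$, the energy is again $F(X)$ plus a positive definite quadratic form in the other variables. This gives Lemma~\ref{lem:land} and the growth bound at the start of Appendix~\ref{app:noise}. The remaining proofs use only these facts. For i.i.d.\ links, $n(k)$ grows linearly.
\end{proof}

\section{The Original Recursion Needs Fast Gossip}
\label{sec:fast}

We return to \eqref{eq:tm}, with constant gains $a$ and $b=\mu a$. Writing $\Phi_u=f_u(X)+Z_u$ with $\sum_uZ_u=0$, it is exactly the Euler scheme with step $a$ for
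\begin{equation}
\label{eq:ode}
\dot X_u=(AX)_u-X_u\Phi_u,\qquad \dot Z=-\mu\Lambda\Phi,\qquad f_u=X_u'(AX)_u .
\end{equation}
The \emph{desired equilibria} are $X=\sqrt NVO$, $\Phi_u=O'DO$. In all cases below, the stabilising denominator of~\cite{tm} equals $1$ near them. The asynchronous algorithm of~\cite{tm} is based on a \emph{squared variant}, in which $\dot X_u=(A^2X)_u-X_u\Phi_u$ and $f_u=(AX)_u'(AX)_u$, with equilibrium value $\Phi_u=O'D^2O$.

We call an equilibrium \emph{unstable} if the linearisation there has an eigenvalue $s$ with positive real part. In that case $|1+as|>1$, so the recursion is linearly unstable for every $a>0$, however small.

\begin{theorem}
\label{thm:fast}
\begin{enumerate}[(a)]
\item For every $N\ge200$ there are a graph with $\sigma=1$ and a positive definite $A$ with $\lambda_1=\lambda_2=1$ and $\lambda_3=11/20$, such that for $L=2$ every desired equilibrium of \eqref{eq:ode} is unstable whenever $0<\mu\le N/200$.
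\item For every $N\ge5$ there are a graph with $\sigma=1$ and a binary $A$ with nonzero eigenvalues $2,-1,-1$, such that for $L=1$ both desired equilibria of the squared variant are unstable whenever $0<\mu<N/3-3/4$.
\item Let $0\preceq A\preceq I$ and $\lambda_L>\lambda_{L+1}$, and put $\nu=N\max_u\|V_u\|^2\le N$. If $\mu\sigma\ge5\nu/\lambda_L$, then every solution of the linearisation of \eqref{eq:ode} at a desired equilibrium converges.
\end{enumerate}
\end{theorem}

By (a) and (c), the worst-case ratio $b/a$ needed for stability is $\Theta(N)$ when the spectral gaps are constant. On the instance in (a), the algorithm of Section~\ref{sec:slow} converges for every $\mu>0$.

\begin{proof}
By symmetry we may take $O=I$. Let $h$ and $\varphi$ be the perturbations of $X$ and $\Phi$, and let $\ell(h)$ be the derivative of $f$ in the direction $h$. The linearisation of \eqref{eq:ode} is
\begin{equation}
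\label{eq:lin}
\dot h_u=(Ah)_u-h_uD-X_u\varphi_u,\qquad \dot\varphi=-\mu\Lambda\varphi+\ell(\dot h),
\end{equation}
subject to $\sum_u\varphi_u=\sum_u\ell(h)_u$, where $\ell(h)_u=h_u'(AX)_u+X_u'(Ah)_u$.

(a) Take the links $12$, $24$, $43$, $31$, and join user $5$ to everyone. Removing user $5$ disconnects this graph, so $\sigma=1$. Let $A_0$ be the binary matrix in which only the pairs $\{1,3\}$ and $\{2,4\}$ are similar, and let $A=(11I+9A_0)/20$. Then $D=I$. With $\kappa^2=N/2$, the nonzero rows of the equilibrium are $X_1=X_3=(\kappa,0)$ and $X_2=X_4=(0,\kappa)$.

We look for an eigenvector that is supported on users $1,\dots,4$ and changes sign under the permutation $(1\,3)(2\,4)$. Such vectors satisfy the sum constraint. On their entries at users $1$ and $2$, the Laplacian acts as $\left(\begin{smallmatrix}4&-1\\-1&4\end{smallmatrix}\right)$ and $A$ acts as $\frac1{10}I$. Take $h_1=(0,1)$ and $h_2=(-1,0)$. Then
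$$
\ell(h)_1=\kappa\begin{pmatrix}0&1/10\\1&0\end{pmatrix},\qquad
\ell(h)_2=-\kappa\begin{pmatrix}0&1\\1/10&0\end{pmatrix}.
$$
For an eigenvalue $s>0$, the second equation in \eqref{eq:lin} is solved by
$$
\varphi_1=s\,\frac{(s+4\mu)\ell(h)_1+\mu\,\ell(h)_2}{(s+3\mu)(s+5\mu)},
$$
and by the same formula with indices exchanged for $\varphi_2$. It follows that, for every $u$,
$$
X_u\varphi_u=-\frac{Ns(6\mu-s)}{20(s+3\mu)(s+5\mu)}\,h_u .
$$
So the first equation holds if and only if
$$
\big(s+\tfrac9{10}\big)(s+3\mu)(s+5\mu)=\tfrac N{20}\,s(6\mu-s).
$$
At $s=0$ the left side is the larger. At $s=\min(1,\mu)$ the left side is below $48\mu^2$, while the right side is at least $Ns\mu/4\ge50\mu^2$, because $N\ge200\max(1,\mu)$. Hence there is a positive root.

(b) Let users $1,2,3$ form a triangle, let $A$ be the adjacency matrix of that triangle alone, and join user $4$ to everyone. At equilibrium $\Phi_u=4$, and $X$ equals $\kappa=\sqrt{N/3}$ on the triangle and $0$ elsewhere. The vector $h=(1,-1,0,\dots,0)'$ satisfies $Ah=-h$ and $\Lambda h=4h$, and for this variant $\ell(h)=-4\kappa h$. With $\varphi=-4\kappa sh/(s+4\mu)$, the eigenvalue equation $sh=A^2h-4h-\kappa\varphi$ becomes
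$$
s^2+(3+4\mu-4N/3)\,s+12\mu=0 .
$$
Both roots have positive real part when $\mu<N/3-3/4$.

(c) Write $h=VB+h_\perp$ with $V'h_\perp=0$, and let $\psi$ be $\varphi$ minus its mean over the users. That mean is $(B'D+DB)/\sqrt N$. Therefore
$$
\dot h_u=-(\mathcal Sh)_uD-X_u\psi_u,\qquad \mathcal Sh=V(B+B')+h_\perp-Ah_\perp D^{-1}.
$$
The operator $\mathcal S$ is self-adjoint and positive semidefinite. Put $p=\|(\mathcal Sh)D^{1/2}\|$. We have $\|\mathcal Sh\|\le p/\sqrt{\lambda_L}$, $\|\dot h\|\le p+\sqrt\nu\|\psi\|$ and $\|\ell(\dot h)\|\le2\sqrt\nu\|\dot h\|$. Hence $U=\frac12\DP h{\mathcal Sh}+\frac12\|\psi\|^2$ satisfies
$$
\dot U\le-p^2+3\sqrt{\nu/\lambda_L}\;p\|\psi\|-(\mu\sigma-2\nu)\|\psi\|^2 .
$$
Since $\mu\sigma-2\nu\ge3\nu/\lambda_L$, the right side is at most $-c(p^2+\|\psi\|^2)$. Moreover $U$ is comparable to $p^2+\|\psi\|^2$. So $p$ and $\psi$ decay exponentially, and with them $\dot h$ and $\dot\varphi$.
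\end{proof}

\section{Conclusions}
\label{sec:concl}

The need for fast gossip in distributed spectral profiling comes from the choice of the gossiped matrix. Tracking $X'AX$ as in~\cite{tm} can require a gain ratio proportional to the number of users. Tracking $X'X$ makes the whole protocol a descent method, which finds the leading eigenspace however slow the gossip is.

Three questions remain open. Our rate is asymptotic, and we have no explicit bound on the time spent near saddle points. We do not know whether the logarithm in \eqref{eq:cond} can be removed without adding noise. Finally, our results do not cover all schedules in which each user and each link merely acts infinitely often.

\begin{thebibliography}{99}
\bibitem{aem} P. Agui\'e, M. Even and L. Massouli\'e. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
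\bibitem{bh} P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 1989.
\bibitem{cmn} G. Carnevale, N. Mimmo and G. Notarstefano. Nonconvex distributed feedback optimization for aggregative cooperative robotics. arXiv:2302.01892, 2023.
\bibitem{cll} Z. Chen, Y. Li and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.
\bibitem{fastpca} A. Gang and W. U. Bajwa. FAST-PCA: a fast and exact algorithm for distributed principal component analysis. arXiv:2108.12373, 2021.
\bibitem{cola} L. He, A. Bian and M. Jaggi. CoLA: decentralized linear learning. arXiv:1808.04883, 2018.
\bibitem{jce} M. Jelasity, G. Canright and K. Eng{\o}-Monsen. Asynchronous distributed power iteration with gossip-based normalization. \emph{Euro-Par}, LNCS 4641, 2007.
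\bibitem{jin} C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{km} D. Kempe and F. McSherry. A decentralized algorithm for spectral analysis. \emph{STOC}, 2004.
\bibitem{kmo} S. B. Korada, A. Montanari and S. Oh. Gossip PCA. arXiv:1103.4195, 2011.
\bibitem{lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{lm} N. Li and J. Marden. Designing games for distributed optimization. \emph{IEEE J. Sel. Topics Signal Process.} 7, 2013.
\bibitem{plados} S. Li and J. Hu. PLADOS: a parameter-free landing algorithm for decentralized optimization on the Stiefel manifold. arXiv:2610.07750, 2026.
\bibitem{llw} Y. Li, J. Lu and Z. Wang. Coordinatewise descent methods for leading eigenvalue problem. \emph{SIAM J. Sci. Comput.} 41, 2019.
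\bibitem{mmm} F. Mallmann-Trenn, C. Musco and C. Musco. Eigenvector computation and community detection in asynchronous gossip models. arXiv:1804.08548, 2018.
\bibitem{mb} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem{oja} E. Oja and J. Karhunen. On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix. \emph{J. Math. Anal. Appl.} 106, 1985.
\bibitem{pem} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.
\bibitem{tm} D.-C. Tomozei and L. Massouli\'e. Distributed user profiling via spectral methods. arXiv:1109.3318, 2011.
\bibitem{yang} P. Yang, R. Freeman, G. Gordon, K. Lynch, S. Srinivasa and R. Sukthankar. Decentralized estimation and control of graph connectivity for mobile sensor networks. \emph{Automatica} 46, 2010.
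\bibitem{deepca} H. Ye and T. Zhang. DeEPCA: decentralized exact PCA with linear convergence rate. \emph{J. Mach. Learn. Res.} 22, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:descent}}

(a) An update leaves $Z$ unchanged. By \eqref{eq:grad} it has the stated form, where $G$ multiplies row $u$ of the $X$-component by $\mathbf 1_{u\in S}/Y_u$ and vanishes on the $Z$-component. Let $h_u=\mathbf 1_{u\in S}\,\theta r_u/Y_u$. Expanding \eqref{eq:E} gives
$$
E(y^+)-E(y)=-\DP rh-\tfrac12\DP h{Ah}+\sum_u\Big(\tfrac12h_u\Phi_uh_u'+\tfrac14\|X_u'h_u+h_u'X_u+h_u'h_u\|^2\Big).
$$
Since $|\DP h{Ah}|\le\sum_u\Delta_u\|h_u\|^2$, the right side is at most
$$
-\DP rh+\tfrac12\sum_u\big(\Delta_u+\|\Phi_u\|+4\|X_u\|^2+\|h_u\|^2\big)\|h_u\|^2 .
$$
From $Y_u\ge\|r_u\|^{2/3}$ we get $\|h_u\|^2\le\|r_u\|^{2/3}$, so the bracket is at most $Y_u$. As $\sum_uY_u\|h_u\|^2=\theta\DP rh\le\DP rh$, inequality \eqref{eq:descent} follows.

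Gossip leaves $X$ unchanged and has $G=2\Lambda_M$ on the $Z$-component. It changes the energy by
$$
\tfrac14\DP{\tilde\Phi}{(\theta^2\Lambda_M^2-2\theta\Lambda_M)\tilde\Phi}\le-\tfrac\theta4\DP{\tilde\Phi}{\Lambda_M\tilde\Phi},
$$
which is again \eqref{eq:descent}.

(b) Let the sweep start at time $t$. By (a), the trajectory stays in the compact sublevel set. Put $p_k=\nabla E(y_k)$ and $g_k=\DP{p_k}{G_k(y_k)p_k}^{1/2}$. Then $\|p_{k+1}-p_k\|\le C\|y_{k+1}-y_k\|\le Cg_k$.

Choose a set $J'\subset J$ of at most $2N$ steps that covers every user and every link of a spanning tree. The $Y_u$ are bounded, the link weights are at least $1/(3N)$, and the $Z$-component has zero sum. Hence $\sum_{k\in J'}G_k(y_k)\succeq cI$ on $\mathcal Y$. By the triangle and Cauchy--Schwarz inequalities,
$$
\|p_t\|\le C\sum_{k\in J'}\big(g_k+\|p_k-p_t\|\big)\le C\sum_{k\in J}g_k\le C\,w(J)^{-1/2}\Big(\sum_{k\in J}\theta_kg_k^2\Big)^{1/2}.
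$$
By \eqref{eq:descent}, the energy falls by at least $\frac12\sum_{k\in J}\theta_kg_k^2$.

(c) Each step is analytic and fixes the origin. There, the derivative of an update is the identity on $Z$, and on $X$ it is
$$
I+\theta\,\mathrm{diag}\big(\mathbf 1_{u\in S}/(\Delta_u+2)\big)A .
$$
This matrix is invertible, because its second term has absolute row sums below $1$. The derivative of a gossip step is the identity on $X$ and $I-\theta\Lambda_M\succ0$ on $Z$. The Jacobian determinant of a composition is thus an analytic function that does not vanish at the origin, so its zero set is null. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:land}}

The map $(X,Z)\mapsto(X,\tilde\Phi)$ is a diffeomorphism. By \eqref{eq:grad}, $\|\nabla F\|+\|\tilde\Phi\|\le C\|\nabla E\|$ on compact sets. In view of \eqref{eq:E}, it suffices to prove the statements for $F$.

Since $F(XO)=F(X)$ for orthogonal $O$, we may assume that the columns $x_1,\dots,x_L$ of $X$ are orthogonal, with $s_j=\|x_j\|^2/N$ nonincreasing. Then
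$$
F(X)=\sum_jF_1(x_j),\qquad F_1(x)=-\tfrac12x'Ax+\tfrac1{4N}\|x\|^4,
$$
and the columns of $\nabla F(X)$ are $\nabla F_1(x_j)=(s_jI-A)x_j$.

(a) At a critical point, each nonzero column $x_j$ is an eigenvector with eigenvalue $s_j$. If $s_L\ge\lambda_L$, the columns form an eigenbasis of the range of $V$, so $X$ has the form required in $\mathcal T$.

If $s_L<\lambda_L$, then $x_L$ is orthogonal to that range. Choose a unit vector $z$ in the range that is orthogonal to $x_1,\dots,x_{L-1}$. Adding $tz$ to $x_L$ changes $F$ by $\frac12t^2(s_L-z'Az)+O(t^4)$, and $z'Az\ge\lambda_L>s_L$. So the Hessian has a negative eigenvalue. Finally, $E$ attains its minimum and is constant on $\mathcal T$, so its minimisers are exactly $\mathcal T$.

(b) The critical set of $F_1$ consists of the origin and the spheres $\{Ax=\lambda x,\ \|x\|^2=N\lambda\}$, one for each positive eigenvalue $\lambda$. The Hessian at the origin is $-A$, which is invertible. On a sphere it is $\lambda I-A+2xx'/N$, whose kernel is exactly the tangent space of the sphere.

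Taylor expansion at the nearest critical point and compactness show that, on any compact set, $x$ is within $C\|\nabla F_1(x)\|$ of the critical set. Hence $F_1(x)$ is within $C\|\nabla F_1(x)\|^2$ of one of the finitely many critical values of $F_1$. Let $\mathcal C$ be the set of sums of $L$ such values, and sum over the columns.

(c) At $X=\sqrt NVD^{1/2}$ the Hessian is $h\mapsto hD-Ah+X(X'h+h'X)/N$. On $\{V'h=0\}$ its eigenvalues are $\lambda_j-\lambda_i\ge\delta$, for $j\le L<i$. On $h=VB$ it acts by $B\mapsto BD+D^{1/2}B'D^{1/2}$. This map has the eigenvalues $\lambda_i+\lambda_j\ge\delta$ for $i\le j\le L$, and a kernel of dimension $L(L-1)/2$. That is the dimension of the manifold of minimisers, so the Hessian is at least $\delta$ on its normal space. The claim follows by Taylor expansion at the nearest minimiser. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:conv}}

The energy decreases to a limit $E^*$, and the trajectory is bounded. Let $t_j$ be the start of $J_j$. By Lemma~\ref{lem:descent}(b), $\sum_jw(J_j)\|\nabla E(y_{t_j})\|^2<\infty$, whereas $\sum_jw(J_j)=\infty$. So the gradient tends to zero along a subsequence, and $E^*\in\mathcal C$.

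For large $k$ we therefore have
$$
e_k:=E(y_k)-E^*=\dist(E(y_k),\mathcal C)\le C\|\nabla E(y_k)\|^2 .
$$
Each late sweep $J_j$ thus multiplies $e_k$ by at most $1-c\,w(J_j)$, and no step increases it. Hence $e_k\le Ce^{-4c'n(k)}$ for some $c'>0$. By \eqref{eq:descent}, $\|y_{k+1}-y_k\|^2\le Ce_k$. As $n$ is nondecreasing,
$$
\sum_{j\ge k}\|y_{j+1}-y_j\|\le Ce^{-c'n(k)}\sum_{j\ge0}e^{-c'n(j)} .
$$
The last series converges by \eqref{eq:cond}. So $y_k$ converges at the stated rate, and its limit is critical. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:escape}}

Let $H=\nabla^2E(y^*)$, $q(d)=-\DP d{Hd}$ and $G_k^*=G_k(y^*)$. By Lemma~\ref{lem:land}(a), the cone $\Gamma=\{q(d)>\gamma\|d\|^2\}$ is nonempty for some $\gamma>0$. Apply \eqref{eq:descent} at $y^*+\varepsilon d$ and compare the terms of order $\varepsilon^2$. This gives, for every $d$,
\begin{equation}
\label{eq:q}
q(d-\theta_kG_k^*Hd)\ge q(d)+\theta_k\DP{Hd}{G_k^*Hd}.
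\end{equation}

By Lemma~\ref{lem:conv} and \eqref{eq:cond}, we can take $k_0$ so large that $\|y_k-y^*\|\le k^{-6}$ for $k\ge k_0$. The constants below do not depend on $k_0$. Let $d_{k_0}\in\Gamma$ have norm at most $k_0^{-3}$, and write the perturbed trajectory as $y_k+d_k$. Let $\tau\le\infty$ be the first $k>k_0$ with $\|d_k\|>k^{-3}$.

The steps have uniformly bounded second derivatives near $y^*$. So for $k_0\le k<\tau$,
\begin{equation}
\label{eq:d}
d_{k+1}=d_k-\theta_kG_k^*Hd_k+O(k^{-3}\|d_k\|).
\end{equation}
Put $g_k=\DP{Hd_k}{G_k^*Hd_k}^{1/2}$ and
$$
\Sigma_k=q(d_{k_0})+\sum_{j=k_0}^{k-1}\theta_jg_j^2 .
$$
By \eqref{eq:d}, $\|d_{k+1}\|\le(1+Ck^{-3})\|d_k\|+C\theta_kg_k$. Iterating and using Cauchy--Schwarz, we obtain for all finite $k\in[k_0,\tau]$
\begin{equation}
\label{eq:norm}
\|d_k\|^2\le C\Big(\|d_{k_0}\|+\sum_{j=k_0}^{k-1}\theta_jg_j\Big)^2\le Ck\,\Sigma_k .
\end{equation}
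By \eqref{eq:q} and \eqref{eq:d}, $q(d_{j+1})\ge q(d_j)+\theta_jg_j^2-Cj^{-3}\|d_j\|^2$. We sum this, using \eqref{eq:norm} and the monotonicity of $\Sigma$. For the same values of $k$,
\begin{equation}
\label{eq:qlow}
q(d_k)\ge\Sigma_k\Big(1-C\sum_{j\ge k_0}j^{-2}\Big)\ge\tfrac12\Sigma_k ,
\end{equation}
provided $k_0$ is large.

If $\tau$ were infinite, $d_k$ would tend to zero while $q(d_k)\ge q(d_{k_0})/2>0$. So $\tau$ is finite, and $\tau^{-3}<\|d_\tau\|\le C\tau^{-3}$ by \eqref{eq:d}. Now \eqref{eq:norm} and \eqref{eq:qlow} give $q(d_\tau)\ge c\tau^{-7}$. Since $\|y_\tau-y^*\|\le\tau^{-6}$, Taylor expansion at $y^*$ yields
$$
E(y_\tau+d_\tau)-E(y^*)\le-\tfrac12q(d_\tau)+C\tau^{-9}\le-\tfrac c2\tau^{-7}+C\tau^{-9}.
$$
This is negative when $k_0$ is large. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

Let $\varepsilon_n=n^{-2}$, and let $z_n$ be the state just before the $n$-th perturbation.

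\paragraph{The energy converges.} By \eqref{eq:E}, $\|X\|^4+\|\Phi\|^2\le C(1+E-\min E)$. With \eqref{eq:grad}, this gives the global growth bound $\|\nabla E\|\le C(1+E-\min E)$. So $\log(1+E-\min E)$ is Lipschitz on $\mathcal Y$. It increases only at perturbations, and $\sum_n\varepsilon_n\|\xi_n\|<\infty$ almost surely. Hence the energy converges and the trajectory is bounded. By Lemma~\ref{lem:descent}(b), $\nabla E(z_n+\varepsilon_n\xi_n)\to0$, so the limit lies in $\mathcal C$.

Fix $E^*\in\mathcal C$ with $E^*>\min E$. Put $e_n=E(z_n)-E^*$ and $\Omega=\{e_n\to0\}$. It suffices to show that $\mathbb P(\Omega)=0$.

\paragraph{Two bounds on $\Omega$.} Let $\mathcal K=\{|E-E^*|\le\eta\}$, where $\eta>0$ is less than half the smallest spacing of $\mathcal C$. This set is compact and disjoint from $\mathcal T$. Suppose that $z_n\in\mathcal K$ and $\varepsilon_n\|\xi_n\|\le1$, which on $\Omega$ holds almost surely for all large $n$. Lemma~\ref{lem:descent}(b), Taylor expansion and Young's inequality give
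$$
e_{n+1}\le e_n-c\|\nabla E(z_n)\|^2+C\varepsilon_n^2\|\xi_n\|^2 .
$$
By Lemma~\ref{lem:land}(b), there are deterministic constants $c\in(0,1)$ and $C$ such that
\begin{equation}
\label{eq:rec}
e_{n+1}\le e_n-c|e_n|+C\varepsilon_n^2\|\xi_n\|^2 .
\end{equation}

First, $u_n=\max(e_n,0)/\varepsilon_n^2$ satisfies $u_{n+1}\le(1-c/2)u_n+2C\|\xi_n\|^2$ for large $n$. Sum this inequality and apply the law of large numbers. We find a deterministic $\beta>0$ such that, almost surely on $\Omega$,
\begin{equation}
\label{eq:up}
e_n\le\beta\varepsilon_n^2\quad\text{for infinitely many }n .
\end{equation}

Second, \eqref{eq:rec} implies $e_{n+1}\le(1+c)e_n+C\varepsilon_n^2\|\xi_n\|^2$. Iterate this from time $n+1$ and use the boundedness of $(e_n)$. Almost surely on $\Omega$, for all large $n$,
\begin{equation}
\label{eq:low}
e_{n+1}\ge-\varepsilon_n^2\zeta_n,\qquad \zeta_n=C\sum_{j\ge1}(1+c)^{-j}\|\xi_{n+j}\|^2 .
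\end{equation}
The variable $\zeta_n$ is independent of $\xi_1,\dots,\xi_n$, and its law does not depend on $n$. Increase $\beta$ so that $\mathbb P(\zeta_n\le\beta)\ge1/2$.

\paragraph{One perturbation can cross the level.} We claim that there is $p>0$ such that, for all large $n$ and all $z\in\mathcal K$,
\begin{equation}
\label{eq:cross}
\mathbb P\big(E(z+\varepsilon_n\xi_n)\le E(z)-3\beta\varepsilon_n^2\big)\ge p .
\end{equation}
By Lemma~\ref{lem:land}(a) and compactness, there is $\gamma>0$ such that at each $z\in\mathcal K$, either $\|\nabla E(z)\|\ge\gamma$ or $\nabla^2E(z)$ has an eigenvalue at most $-\gamma$.

In the first case, any $\xi$ within $1/2$ of $-\nabla E(z)/\|\nabla E(z)\|$ gives the required decrease. In the second case, take a unit ball centred at a large fixed multiple of the corresponding unit eigenvector, so that $\DP\xi{\nabla^2E(z)\xi}\le-8\beta$ on this ball. For each $\xi$ in it, one of $\pm\xi$ makes the first-order term nonpositive, and so gives the required decrease. All these balls lie in a fixed bounded set, on which the Gaussian density is bounded below. This proves \eqref{eq:cross}.

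\paragraph{Conclusion.} Let $\Omega_m$ be the part of $\Omega$ on which \eqref{eq:low} holds for all $n\ge m$. Suppose that $n\ge m$ is large, $z_n\in\mathcal K$ and $e_n\le\beta\varepsilon_n^2$. Given $\xi_1,\dots,\xi_{n-1}$, with probability at least $p/2$ the event in \eqref{eq:cross} occurs at $z=z_n$ and $\zeta_n\le\beta$. In that case $e_{n+1}\le-2\beta\varepsilon_n^2$, which violates \eqref{eq:low}. By \eqref{eq:up}, almost surely on $\Omega_m$,
$$
\mathbb P(\Omega_m\mid\xi_1,\dots,\xi_{n-1})\le1-p/2\quad\text{for infinitely many }n .
$$
By L\'evy's zero--one law, these conditional probabilities tend to $1$ almost surely on $\Omega_m$. Hence every $\Omega_m$ is null, and so is $\Omega$. The energy therefore tends to $\min E$ almost surely, and $\dist(y_k,\mathcal T)\to0$ by compactness. \hfill$\Box$

\end{document}
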